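# Multi-Agent Systems in Which Satisficing Is Exact

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with a *multi-satisficing* goal cares only about how many thresholds its discounted reward meets. Such goals are known to approximate optimization. We ask when they can replace it exactly: when do finitely many thresholds produce precisely the pure Nash equilibrium outcomes of optimizing agents? For deterministic games with an integer discount factor, we characterize the games in which this is possible and show that recognizing them is PSPACE-complete. The number of thresholds required is at most doubly exponential in the size of the game, and it can be doubly exponential in the number of agents. We then show that allowing only one threshold per agent makes the problem EXPSPACE-complete. These lower bounds hold for turn-based games with bounded rewards, with the number of agents part of the input. The same bounds hold for choosing thresholds that exclude an ω-regular set of outcomes.

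## 1 Introduction

The analysis of quantitative multi-agent systems usually assumes that agents maximize their rewards. *Satisficing* [Simon, 1956] assumes instead that they want rewards that are good enough. Rajasekaran, Bansal and Vardi [2023] brought this view to multi-agent discounted-sum games. They gave each agent a finite set of thresholds, placed the existence of pure Nash equilibria in PSPACE for integer discount factors, and showed that closely spaced thresholds yield ε-equilibria.

Adding a threshold can only remove equilibria, and it never removes an equilibrium of optimizing agents. This raises the question of whether the process can be completed. Is there a finite choice of thresholds that leaves *only* the outcomes of the optimizers? If so, how many thresholds does it take? The question matters to a modeler who wants to know whether the two kinds of agent can be told apart. It also matters to a designer who sets performance targets and wants to rule out certain behaviors.

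The closest work treats preferences as given. Comparator automata handle one threshold [Bansal et al., 2021], and categorizer automata handle many at a cost linear in their number [Bertrand et al., 2026]. Bruyère et al. [2025; 2026] study equilibria under arbitrary ω-automatic preferences, which include discounted sums with integer discount factors, and show that the equilibrium outcomes form an ω-regular set. Equilibrium design [Gutierrez et al., 2019] does search over incentives, but it considers mean-payoff games and a finite set of subsidy schemes. Our question quantifies over finite sets of real numbers with no bound on their size or precision. To our knowledge it has not been asked before, and these results do not decide it.

Our approach is geometric. Each play determines one interval per agent, and a threshold rules the play out when it lies in its owner's interval. We must therefore pierce an infinite family of tuples of intervals with finitely many points. Piercing finite families of this kind is a classical subject [Tardos, 1995; Kaiser, 1997]. For our infinite families, we use the fact that the cycles of a finite automaton act on the intervals as contractions.

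We obtain three results for integer discount factors. First, a single pattern in this automaton is the only obstacle to finitely many thresholds. The problem is PSPACE-complete, and it is in P for a fixed number of agents with numbers written in unary. Second, if any finite choice of real thresholds works, then one explicit choice of doubly exponentially many rational thresholds works. Some games with $O(n)$ states and agents need $2^{2^n}$ thresholds. Finally, the problem is EXPSPACE-complete for one threshold per agent, and so is deciding whether a game has an equilibrium for every such choice. Since PSPACE ≠ EXPSPACE, deciding whether single thresholds suffice is strictly harder than deciding whether finitely many do.

## 2 Preliminaries

**Discounted-sum games.** A game has a finite set $V$ of states, an initial state $v_0$, agents $\Omega=\{0,\dots,k-1\}$, and an integer discount factor $\gamma\ge2$. At each state, every agent has a finite nonempty set of actions. An *edge* $e$ is a state together with one action per agent. It has a target state $\tau(e)$ and an integer reward $w_i(e)$ for each Agent $i$.

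The set $E$ of edges is listed in the input. We let action sets depend on the state so that *turn-based* games, in which at most one agent has a choice at each state, have their usual size. Our hardness results with unboundedly many agents refer to this representation.

A *play* is an infinite path of edges from $v_0$. For a finite or infinite path $\sigma=e_0e_1\cdots$, let $R_i(\sigma)=\sum_n w_i(e_n)\gamma^{-n}$, and let $\sigma_{<n}$ be its prefix of length $n$. Let the integer $\mu\geq1$ bound the absolute values of the rewards, and put $M=2\mu$, so that $|R_i|\le M$. A finite path $u$ defines the increasing map
$$f^i_u(x)=R_i(u)+\gamma^{-|u|}x.$$
It sends $[-M,M]$ into itself, and $R_i(u\sigma)=f^i_u(R_i(\sigma))$. We omit the superscript when the agent is clear.

**Goals and equilibria.** A *strategy* maps each finite path from $v_0$ to an available action, so strategies are pure and past actions are observed. A profile of strategies determines a play, its *outcome*. The profile is a *Nash equilibrium* if no agent can strictly increase its payoff by changing its own strategy.

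An *optimizing* agent has payoff $R_i$. We write $\mathrm{Opt}$ for the set of equilibrium outcomes when all agents optimize.

For satisficing, the input gives each agent a relation $\rhd_i\in\{\ge,>\}$. The relations $\le$ and $<$ reduce to these by negating rewards. A *threshold system* is a tuple $T=(T_i)_{i\in\Omega}$ of finite sets of reals. Under $T$, the payoff of Agent $i$ on a play $\rho$ is $|\{t\in T_i: R_i(\rho)\rhd_i t\}|$. We write $\mathrm{Out}(T)$ for the resulting set of equilibrium outcomes. The system is *single* if every $T_i$ has one element.

**Punishment values.** Let $p_i$ be the unique solution of
$$p_i(v)=\min_{d}\max_{a}\big(w_i(v,d,a)+p_i(\tau(v,d,a))/\gamma\big),$$
where $d$ ranges over the joint actions of the other agents and $a$ over the actions of Agent $i$. From $v$, the other agents can hold Agent $i$ to at most $p_i(v)$. Against any fixed strategies of theirs, Agent $i$ can obtain at least $p_i(v)$. This is the standard theory of turn-based discounted games [Shapley, 1953; Zwick and Paterson, 1996].

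Each $p_i(v)$ is the reward of a lasso with at most $|V|$ edges, so its denominator is at most $\gamma^{|V|}$. As $\gamma\ge2$, value iteration followed by rational rounding computes it in polynomial time.

**Büchi automata.** Nonemptiness of Büchi automata is in NLOGSPACE, and an LTL formula has an equivalent exponential-size automaton that can be explored in polynomial space [Vardi and Wolper, 1994]. Universality is in PSPACE, and a non-universal automaton rejects some ultimately periodic word [Sistla et al., 1987].

## 3 Exact Threshold Systems

Call a threshold system *exact* if $\mathrm{Out}(T)=\mathrm{Opt}$. Two examples, both with relation $\ge$, show that exact systems may or may not exist.

In the first, a lone agent repeatedly either takes reward 1 or stops for good. The only optimal play never stops. The single threshold $\gamma/(\gamma-1)$ is exact. In contrast, for every $\varepsilon>0$, stopping late enough is an ε-equilibrium.

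In the second, Agent 0 has no rewards and pays Agent 1 one unit per step for as long as it likes. If it stops, which takes one step, Agent 1 chooses a final reward of 0 or 1. Consider the play with $n$ payments after which Agent 1 chooses 0. It is not in $\mathrm{Opt}$. Ruling it out requires a threshold in $(s_n,s_n+\gamma^{-n-1}]$, where $s_n=\sum_{j<n}\gamma^{-j}$. These intervals are pairwise disjoint, so no system is exact.

We study two problems. **(1)** *Exactness* asks whether a game has an exact threshold system. **(2)** *Exclusion* also takes a set of *forbidden* plays, given by a Büchi automaton over $E$ or an LTL formula. It asks whether some $T$ *excludes* this set, meaning that $\mathrm{Out}(T)$ contains no forbidden play. Exclusion does not require $\mathrm{Out}(T)$ to be nonempty, although this is automatic when $\mathrm{Opt}$ is nonempty.

Numbers are written in binary. In the *bounded setting*, $k$ is fixed, $\gamma$ and the rewards are written in unary, and forbidden plays are given by an automaton.

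The intervals of the second example have a counterpart in every game. For an edge $e$, let $c_i(e)$ be the maximum of $w_i(e')+p_i(\tau(e'))/\gamma$ over the edges $e'\neq e$ that differ from $e$ only in the action of Agent $i$. If there is no such edge, let $c_i(e)=-M$. Thus $|c_i(e)|\le M$. For an infinite path $\sigma=e_0e_1\cdots$, put
$$U_i(\sigma)=\sup_n f_{\sigma_{<n}}(c_i(e_n)).$$
The terms converge to $R_i(\sigma)$. Hence $R_i(\sigma)\le U_i(\sigma)\le M$, and the supremum is attained when the first inequality is strict.

The *deviation interval* $I_i(\sigma)$ is $(R_i(\sigma),U_i(\sigma)]$ if $\rhd_i$ is $\ge$, and $[R_i(\sigma),U_i(\sigma))$ if it is $>$. We say that $T$ *pierces* a play $\rho$ if $T_i\cap I_i(\rho)\ne\emptyset$ for some $i$. The next statement is the usual characterization of equilibria by punishment (compare Abreu [1988]) in this notation.

**Theorem 1 (Deviation Intervals).** *A play is in $\mathrm{Out}(T)$ iff $T$ does not pierce it. It is in $\mathrm{Opt}$ iff all its deviation intervals are empty.*

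*Proof.* In every profile with outcome $\rho$, Agent $i$ can obtain reward at least $U_i(\rho)$. This is trivial if $U_i(\rho)=R_i(\rho)$. Otherwise the supremum is attained at a step $n$, where necessarily $c_i(e_n)>-M$. The agent makes the corresponding deviation and then secures its punishment value.

Conversely, consider the profile that follows $\rho$ and holds the first unilateral deviator to its punishment value. Against this profile, Agent $i$ obtains at most $U_i(\rho)$.

Payoffs are nondecreasing in rewards. So $\rho$ is an equilibrium outcome iff, for each $i$, the rewards $R_i(\rho)$ and $U_i(\rho)$ give equal payoffs. For a satisficing agent this means $T_i\cap I_i(\rho)=\emptyset$. For an optimizing agent it means $I_i(\rho)=\emptyset$. ∎

In particular $\mathrm{Opt}\subseteq\mathrm{Out}(T)$, so $T$ is exact iff it excludes the complement of $\mathrm{Opt}$. The same proof shows that the ε-equilibrium outcomes, in which no agent can gain ε or more, are the plays whose intervals are all shorter than ε. An ε-equilibrium therefore depends only on the lengths of the intervals, whereas thresholds can exploit their positions.

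## 4 Characterization of Exact Systems

We first show that deviation intervals can be tracked with finite memory. We then identify the pattern that prevents them from being pierced by finitely many points.

### 4.1 Claims

The *claim* of Agent $i$ is the continuation reward it needs in order not to regret any deviation it has passed up. It starts at $-M$, and an edge $e$ updates it by
$$o\mapsto\gamma\big(\max(o,c_i(e))-w_i(e)\big).$$
Let $o_i(u)$ be the claim after a path $u$ from $v_0$. For a real $o$, let $I_i(o,\sigma)$ be $I_i(\sigma)$ with its right endpoint replaced by $\max(o,U_i(\sigma))$. Thus $I_i(-M,\sigma)=I_i(\sigma)$. Finally, let
$$\Lambda_i=\mathbb Z+\big(\{0\}\cup\{p_i(v):v\in V\}\big),\qquad O_i=\Lambda_i\cap[-2\gamma M,M].$$
We have $|O_i|\le3\gamma M(|V|+1)$.

**Theorem 2 (Claims).**

**(1)** *If the path $u$ takes the claim $o$ to $o'$, then $I_i(o,u\sigma)=f_u(I_i(o',\sigma))$.*

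**(2)** *If $o_0,o_1,\dots$ are successive claims along $\sigma$, then $f_{\sigma_{<n}}(o_n)$ converges to $\max(o_0,U_i(\sigma))$.*

**(3)** *A claim in $O_i$ stays in $O_i$ until it exceeds $M$, and then it exceeds $M$ forever.*

**(4)** *If a play $\rho$ has a prefix $u$ with $o_i(u)>M$, then $f_u\big((M+o_i(u))/2\big)\in I_i(\rho)$. If it has no such prefix, then $I_i(\rho)=\emptyset$.*

*Proof.* If an edge $e$ takes $o$ to $o'$, then $f_e(o')=\max(o,c_i(e))$. Also $U_i(e\sigma)=\max(c_i(e),f_e(U_i(\sigma)))$. These identities give (1) for one edge, and induction gives the general case. The first identity also shows that $f_{\sigma_{<n}}(o_n)$ is the maximum of $o_0$ and the first $n$ terms defining $U_i(\sigma)$. This proves (2).

The equation for $p_i$ and the integrality of $\gamma$ give $\gamma\Lambda_i\subseteq\Lambda_i$ and $\gamma c_i(e)\in\Lambda_i$. So updates preserve $\Lambda_i$. An updated claim is at least $\gamma(-M-\mu)\geq-2\gamma M$. If $o>M$, its update exceeds $\gamma(M-\mu)\ge M$. This proves (3).

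If $\rho=u\sigma$ and $o_i(u)>M$, then $R_i(\sigma)<(M+o_i(u))/2<o_i(u)$, and (1) gives the first part of (4). If all claims are at most $M$, then (2) gives $U_i(\rho)\le\lim_n f_{\rho_{<n}}(M)=R_i(\rho)$. ∎

Thus the plays outside $\mathrm{Opt}$ are recognized by an automaton that stores the state and the claims, and enters an accepting sink when a claim exceeds $M$. It has $(\gamma\mu|V|)^{O(k)}$ states and can be explored in polynomial space. For upper bounds, we treat Exactness as Exclusion for this automaton.

### 4.2 The Avoidance Automaton

Next we test whether a number lies outside a deviation interval. We use the gap technique behind comparator automata [Boker and Henzinger, 2014; Bansal et al., 2021]. Let $\Delta=\{-\gamma M,\dots,\gamma M\}$, and for $\beta\in\Delta^\omega$ let $\langle\beta\rangle=\sum_n\beta_n\gamma^{-n}$.

**Theorem 3 (Avoidance).** *Fix a state $v$ and claims $o_i\in O_i$. There is a deterministic Büchi automaton that reads a path $\sigma$ from $v$ together with sequences $\beta^0,\dots,\beta^{k-1}\in\Delta^\omega$, and accepts iff $\langle\beta^i\rangle\notin I_i(o_i,\sigma)$ for all $i$. It has $(\gamma\mu|V|)^{O(k)}$ states, and its transitions are computable in polynomial time.*

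*Proof.* Fix an agent and drop its index. Let $\sigma=e_0e_1\cdots$, and let $a_n$ be the claim after $n$ steps, with $a_0=o$. Define
$$g_n=\gamma^n\sum_{j<n}(w(e_j)-\beta_j)\gamma^{-j},\qquad g'_n=g_n+a_n.$$
Both lie in $\Lambda$. The limit of $\gamma^{-n}g_n$ is $R(\sigma)-\langle\beta\rangle$. By Theorem 2(2), the limit of $\gamma^{-n}g'_n$ is $\max(o,U(\sigma))-\langle\beta\rangle$. The signs of these two limits determine whether $\langle\beta\rangle\in I(o,\sigma)$. Moreover,
$$g_{n+1}=\gamma\big(g_n+w(e_n)-\beta_n\big),$$
$$g'_{n+1}=\gamma\big(g'_n+\max(0,c(e_n)-a_n)-\beta_n\big).$$
The maximum vanishes once $a_n>M$, so the exact claim is needed only while it lies in $O$.

Both recurrences have the form $x_{n+1}=\gamma(x_n+\delta_n)$ with $|\delta_n|\le K=4\gamma M$. For such a sequence, $\gamma^{-n}x_n$ is within $2K\gamma^{-n}$ of its limit. If some $|x_n|$ exceeds $2K$, the limit has the sign of $x_n$. Otherwise the limit is zero.

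The automaton stores the game state, the claims until they exceed $M$, and each of the $2k$ sequences until it leaves $[-2K,2K]$. After a sequence leaves, only its sign is kept. Assign sign zero to a sequence that has not left. The vector of signs is then eventually constant and correct. A state is accepting if its signs indicate avoidance for every agent. ∎

### 4.3 Obstructions

Let $\mathcal B$ be a Büchi automaton for the forbidden plays. Define a graph $H$ whose nodes are the triples $q=(v,\vec o,b)$, where $v\in V$, $\vec o\in\prod_iO_i$, and $b$ is a state of $\mathcal B$. An arc labeled $e$ advances all three components along the edge $e$, provided that no claim comes to exceed $M$. The initial node consists of $v_0$, the initial claims, and the initial state of $\mathcal B$. Let $N$ be the number of nodes.

A *loop* at $q$ is the label of a possibly empty walk from $q$ to itself. An *obstruction* consists of

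**(1)** a reachable node $q=(v,\vec o,b)$,

**(2)** an infinite concatenation $z$ of nonempty loops at $q$, and

**(3)** an infinite path $\sigma$ from $v$ that $\mathcal B$ accepts from $b$,

such that $R_i(z)\notin I_i(o_i,\sigma)$ for every agent $i$. Informally, $z$ is a continuation that optimizers can sustain, and $\sigma$ is a forbidden continuation that survives when each agent takes its reward on $z$ as its threshold.

We also define a *canonical system* $T^*$. The set $T_i^*$ contains $f^i_u\big((M+o_i(u))/2\big)$ for every path $u$ from $v_0$ with $|u|\le N$. It also contains $R_i(uy^\omega)$ for every play $uy^\omega$ with $|uy|\le N$. These numbers are rational, and
$$|T_i^*|\le(N+1)^2|E|^N.$$

**Theorem 4 (Characterization).** *The following are equivalent:* **(1)** *some threshold system excludes the forbidden plays;* **(2)** *there is no obstruction;* **(3)** *$T^*$ excludes the forbidden plays.*

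*Proof.* (3 → 1) is immediate.

(2 → 3) Take a forbidden play $\rho$ and an accepting run of $\mathcal B$ on it. If some claim exceeds $M$ within $N$ steps, then $T^*$ pierces $\rho$ by Theorem 2(4).

Otherwise the first $N$ steps form a walk in $H$, which must repeat a node $q=(v,\vec o,b)$. Write $\rho=uy\sigma$, where $u$ leads to $q$ and $y$ is a nonempty loop at $q$. Since $(q,y^\omega,\sigma)$ is not an obstruction, $R_i(y^\omega)\in I_i(o_i,\sigma)$ for some $i$. Applying $f_{uy}$ and Theorem 2(1) gives $R_i(uy^\omega)\in I_i(\rho)$. So $T^*$ pierces $\rho$.

(1 → 2) Let $(q,z,\sigma)$ be an obstruction and let $T$ be any threshold system. We construct a forbidden play that $T$ does not pierce. All loops below are at $q$. The main step is the following statement.

> (∗) For every agent $i$ and every label $u$ of a walk from the initial node to $q$, there is a loop $y$ such that $T_i\cap I_i(uyy'\sigma)=\emptyset$ for all loops $y'$.

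Loops return the claims to their values at $q$, so Theorem 2(1) gives
$$I_i(uyy'\sigma)=f_{uyy'}\big(I_i(o_i,\sigma)\big)\subseteq f_{uy}([-M,M]).$$
The interval on the right has length $2M\gamma^{-|uy|}$. For a nonempty loop $y$, the map $f_y$ is a contraction with fixed point $R_i(y^\omega)\in[-M,M]$. There are two cases.

*All nonempty loops have the same fixed point $x$.* Write $z=y_1y_2\cdots$ as a concatenation of nonempty loops. Then $x=f_{y_1\cdots y_m}(x)$ for all $m$, and the right side converges to $R_i(z)$. Hence $x=R_i(z)\notin I_i(o_i,\sigma)$. By injectivity, $I_i(uyy'\sigma)$ omits the point $f_{uyy'}(x)=f_u(x)$.

The interval $f_{uy}([-M,M])$ contains this point. For a long enough loop $y$, it contains no member of the finite set $T_i\setminus\{f_u(x)\}$. This proves (∗).

*Two nonempty loops $y_1,y_2$ have fixed points $x_1\ne x_2$.* The points $f_{uy_1^a}(x_2)$, for $a\geq0$, are pairwise distinct. Choose $a$ so that this point is not in $T_i$. For $y=y_1^ay_2^m$, the interval $f_{uy}([-M,M])$ contains the point and shrinks to it as $m$ grows. For large $m$ it is disjoint from $T_i$, which again proves (∗).

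Now start with any label $u_0$ of a walk from the initial node to $q$. For $i=0,\dots,k-1$, obtain $u_{i+1}$ by appending to $u_i$ the loop that (∗) provides for Agent $i$. The play $u_k\sigma$ is forbidden. Since (∗) allows arbitrary later loops, none of its intervals contains a threshold of the corresponding agent. ∎

Real thresholds are therefore no more powerful than rational ones. Moreover, a game has an equilibrium under every threshold system iff $\mathrm{Opt}\ne\emptyset$. For the nontrivial direction, forbid all plays. An obstruction then yields a play on which no claim exceeds $M$.

To search for an obstruction, enumerate the nodes $q$ and test each for reachability. Then test the intersection of three Büchi automata over pairs $(z,\sigma)$ for nonemptiness. The first is $H$, reading $z$, with $q$ as its initial and only accepting node. The second is $\mathcal B$, reading $\sigma$ from $b$. The third is the automaton of Theorem 3, with $\beta^i$ equal to the sequence of rewards of Agent $i$ along $z$.

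All three automata can be explored in polynomial space. In the bounded setting they have polynomial size. Together with the bound on $T^*$, this proves the following.

**Theorem 5.** *Exactness and Exclusion are in PSPACE, and positive instances have solutions with at most doubly exponentially many thresholds. In the bounded setting both problems are in P, and exponentially many thresholds suffice.*

## 5 Lower Bounds

In the lower bounds of this section and the next, $\gamma\ge2$ is any fixed integer and all agents have relation $\ge$.

### 5.1 Offer Games

An *offer graph* is a finite rooted directed multigraph without dead ends, whose arcs carry rewards for the agents other than Agent 0. Some vertices carry an *offer* $(i,r)$ with $i\neq0$. Such a vertex has one outgoing arc, with zero rewards. Unspecified rewards are always zero, and a path *ends* by entering a vertex whose only arc is a self-loop.

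The graph defines a turn-based *offer game*. **(1)** Agent 0 first either *exits* to a sink or moves to the root. **(2)** At a vertex without an offer, Agent 0 chooses the arc. **(3)** At an offer $(i,r)$, Agent $i$ either follows the arc or *quits* to the sink. Quitting pays $r$ to Agent $i$ and $-1$ to Agent 0.

A *tour* is a play that enters the graph and never quits. An offer $(i,r)$ reached after a prefix $u$ has *value* $f^i_u(r)$.

**Theorem 6.** *In an offer game, the exit play is in $\mathrm{Opt}$, and $0\in I_0(\rho)$ for every play $\rho$ in which an agent quits. On a tour $\rho$, we have $I_0(\rho)=\emptyset$, and for $i\ne0$ the number $U_i(\rho)$ is the supremum of $R_i(\rho)$ and the values of the offers to Agent $i$.*

*Proof.* Agent 0 can never receive more than 0, can obtain 0 by exiting, and receives less exactly when someone quits. Any other agent can deviate from a tour only by quitting, which yields the value of the offer. No other agent has a choice on the exit play. ∎

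We may therefore set $T_0=\{0\}$ and consider only tours.

The *pennies version* of an offer game is concurrent. Exiting now leads to one round of matching pennies between two new agents, with rewards $\pm1$, and then to the sink. On each exit play, the interval of the loser contains 0. On all other plays the new agents have empty intervals, and the remaining intervals are unchanged.

### 5.2 Storing Bits in Claims

As is common in lower bounds for multi-agent systems, we spread memory over the agents. Here the memory is held in their claims. For each Boolean variable we introduce two agents, one per literal, whose only rewards and offers come from two gadgets. **(1)** *Set $\ell$* is an arc paying 1 to $\ell$, followed by the offer $(\neg\ell,0)$. **(2)** *Test $\ell$* is an arc paying $-1$ to $\ell$, followed by an arc with zero rewards.

Every variable is set before it is tested. A test of $\ell$ is *true* if the latest setting of its variable was a setting of $\ell$.

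**Theorem 7.** *If all tests on a tour are true, every literal agent has an empty interval. If the first false test is at time $j$, some literal agent has an interval of length at least $\gamma^{-j}/2$.*

*Proof.* Consider an offer $(\ell,0)$ after the prefix $u$ of a tour $u\sigma$. Its value minus $R_\ell(u\sigma)$ is $-\gamma^{-|u|}R_\ell(\sigma)$.

If all tests are true, the first nonzero reward of $\ell$ in $\sigma$, if there is one, is $+1$. Since $\sum_{n\ge1}\gamma^{-n}\le1$, we get $R_\ell(\sigma)\ge0$. So no offer is worth more than the tour.

Suppose the first false test is of $\ell$ at time $j$, and take the offer made by the latest setting of $\neg\ell$. From this offer on, $\ell$ receives nothing before time $j$, then $-1$, and then 0. The offer therefore exceeds the reward of the tour by at least $\gamma^{-j}(1-2\gamma^{-2})\ge\gamma^{-j}/2$. ∎

A *program* is a flowchart that first sets all its variables, and then sets literals and branches on variables. We turn it into an offer graph by letting Agent 0 choose between *Test $x$* and *Test $\neg x$* at each branch on $x$. A tour follows the execution of the program until its first false test.

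Suppose that the execution halts by time $h$ of the game. By Theorem 7, every tour with a false test is then pierced if all agents are given the finite grid
$$\Gamma_h=\tfrac12\gamma^{-h}\mathbb Z\cap[-M,M].$$

**Theorem 8.** *Exactness and Exclusion are PSPACE-complete. Hardness holds for turn-based games with rewards in $\{-1,0,1\}$.*

*Proof.* Membership is Theorem 5. Acceptance by halting programs is PSPACE-hard: simulate a halting polynomial-space machine, with its tape in the variables and its state and head position in the flowchart.

Build the offer graph of such a program, with one extra agent $X$. On rejection, the path ends. On acceptance, it enters a vertex with a self-loop and an arc to the offer $(X,1)$, after which it ends.

If the program rejects, the only tour without a false test has empty intervals. Hence $\Gamma_h$ is exact. If the program accepts, then for every large $j$ there is a tour whose only nonempty interval is $I_X=(0,\gamma^{-j}]$. No finite set meets all these intervals, so no system is exact.

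The same argument applies to Exclusion when the forbidden plays are those that reach the offer $(X,1)$. As PSPACE is closed under complement, both problems are hard. ∎

**Theorem 9 (Number of Thresholds).** *For every $n\geq1$, there is a turn-based game with $O(n)$ states, $2n+2$ agents and rewards in $\{-1,0,1\}$ that has an exact system, but none with fewer than $2^{2^n}$ thresholds. With two agents, the same holds with $2^n$ in place of $2^{2^n}$.*

*Proof.* Use a program with $O(n)$ instructions that counts $2^n$ rounds with an $n$-bit counter. In each round, Agent 0 also chooses between two parallel arcs that pay 0 and 1 to an extra agent $X$. After the last round comes the offer $(X,1)$, and the path ends.

There are $2^{2^n}$ tours without a false test, and all reach the offer at the same time $h$. On each, the only nonempty interval is $(R_X,R_X+\gamma^{-h}]$. Their rewards $R_X$ are distinct multiples of $\gamma^{-(h-1)}$, because finite base-$\gamma$ expansions are unique. These intervals are therefore disjoint, and an exact system needs a threshold in each. On the other hand, $\Gamma_h$ pierces these tours and all tours with a false test, so it is exact.

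For two agents, omit the counter and write out $n$ rounds. ∎

For fixed $\gamma$ and games of the first kind, the canonical system has $2^{2^{O(n\log n)}}$ thresholds, so the two bounds are close. In the pennies version of these games, optimizers have no equilibrium at all, yet one exists under every system with fewer than $2^{2^n}$ thresholds.

## 6 Single-Threshold Goals

We now restrict both problems to single systems. We also consider *Universal Existence*, which asks whether $\mathrm{Out}(T)\ne\emptyset$ for every single system $T$. This is the complement of single-threshold Exclusion with all plays forbidden.

Theorem 4 no longer applies, because candidate thresholds cannot simply be pooled. We show that a game can force the digits of a few thresholds to spell out an entire computation.

### 6.1 Guarded Automata

A *guarded automaton* is a nondeterministic automaton on finite words in which a transition may carry a Boolean literal. It accepts a word if, for some valuation of the variables, there is an accepting run whose literals are all true.

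A finite or infinite binary word is *open* if it has no factor 11. A finite word is *complete* if it is not open but all its proper prefixes are. Every one-letter extension of an open word is open or complete.

The next statement is a variant of known results on universality [Meyer and Stockmeyer, 1972; Barceló et al., 2011]. We include a proof of the form that we need.

**Theorem 10.** *Deciding whether a guarded automaton over $\{0,1\}$ rejects some complete word is EXPSPACE-hard. Without variables it is PSPACE-hard.*

*Proof.* Encode a nonempty word $a_{j_1}\cdots a_{j_r}$ over $\{a_1,\dots,a_m\}$ by the complete word $(0^{j_1}1)\cdots(0^{j_r}1)1$. An automaton over the larger alphabet can be converted in polynomial time into one that accepts all non-encodings and the encodings of its accepted words. So it suffices to consider rejection of some nonempty word over an arbitrary alphabet. Without variables, this is PSPACE-hard by the hardness of universality for nondeterministic automata.

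With variables, we reduce from exponential corridor tiling, which is EXPSPACE-complete [van Emde Boas, 1997]. The input consists of tiles, horizontal and vertical compatibility relations, a first tile, a last tile, and $n$ in unary. The question is whether there is a compatible tiling with $2^n$ columns and any number of rows that begins and ends with the given tiles.

Write a tiling row by row, with $\#$ after each row. Write each cell as its $n$-bit column number followed by its tile. An ordinary automaton of polynomial size can detect a syntax error, a row not numbered $0,\dots,2^n-1$, a wrong first or last tile, or a horizontal mismatch. To detect an incorrect increment, it guesses the bit position of the error.

To detect a vertical mismatch, the automaton guesses two cells with incompatible tiles and exactly one $\#$ between them. In both column numbers, it reads a 1 in position $j$ under the guard $x_j$, and a 0 under $\neg x_j$. Some valuation satisfies these guards iff the columns are equal. The union of these automata rejects exactly the descriptions of valid tilings. ∎

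### 6.2 Thresholds That Spell Words

Given a guarded automaton $\mathcal C$, we build an offer game. Besides Agent 0, it has one agent per literal and two *pairs* of agents, $X=(X^+,X^-)$ and $Y=(Y^+,Y^-)$.

Every tour starts with a preamble that occupies the times before a common time $h$, padded with zero arcs if necessary. We measure cumulative rewards and thresholds in units of $\gamma^{-h}$. For a binary word $s$, let $\bar s$ be its bitwise complement. For finite $s$, put
$$J(s)=\Big(\sum_{j<|s|}s_j\gamma^{-j},\ \ \sum_{j<|s|}s_j\gamma^{-j}+2\gamma^{-|s|}\Big].$$
The interval of the empty word is $(0,2]$. The intervals $J(s0)$ and $J(s1)$ are disjoint subsets of $J(s)$, with $J(s0)$ to the left.

Given single thresholds $t$, we say that a pair $Z$ *holds* $s$ if $t(Z^+)\in J(s)$ and $t(Z^-)\in J(\bar s)$. It then also holds every prefix of $s$.

A tour *spells $s$ to $Z$* as follows. Its preamble contains the offers $(Z^+,2)$ and $(Z^-,2)$, whose values are at least $2\gamma$. From time $h$ on, it takes one arc per letter of $s$. The letter $a$ pays $a$ to $Z^+$ and $1-a$ to $Z^-$. If $s$ is finite, a *closing arc* then pays 2 to both, so that their rewards are $\max J(s)$ and $\max J(\bar s)$.

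The offer graph has three branches.

**(1) Start.** There are two tours with zero rewards. One makes the offer $(X^+,2)$ at time $h$, and the other makes the offer $(X^-,2)$ at time $h$. On each, the only nonempty interval is $(0,2]$.

**(2) Extend.** Agent 0 chooses a pair $Z$ and spells an open word $s$ to it. The other pair $Z'$ receives the same payments for the letters. On the closing arc, Agent 0 chooses $a\in\{0,1\}$, which is paid to both members of $Z'$. The offers $(Z'^+,2)$ and $(Z'^-,2\gamma)$ follow at times $h+|s|+1$ and $h+|s|+2$, and the path ends. By Theorem 6, the intervals of $Z'^+$ and $Z'^-$ are $J(sa)$ and $J(\bar sa)$.

**(3) Check.** Agent 0 chooses a pair $Z$ and, one variable at a time, a valuation. The preamble makes the offer $(\ell,0)$ to every false literal $\ell$. Agent 0 then spells a complete word to $Z$ while following a path of $\mathcal C$ from an initial to an accepting state, and the tour ends after the closing arc. A transition guarded by $\ell$ pays $-1$ to $\ell$. The interval of $\ell$ contains 0 if $\ell$ is false and is used as a guard. Otherwise it is empty.

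The graph has polynomial size because it does not store the valuation. The Check branch uses the product of $\mathcal C$ with the automaton for complete words, restricted to vertices that can reach a closing arc. The branch is omitted if the initial vertices cannot. The last two branches may also contain tours that never stop spelling, and these spell infinite open words.

A tour that spells $s$ to $Z$ has two properties.

**(A)** *If $Z$ holds every finite prefix of $s$, including $s$ itself when it is finite, then neither threshold of $Z$ pierces the tour.* For finite $s$, each threshold is at most the corresponding reward. For infinite $s$, the same inequalities follow by taking limits over the prefixes.

**(B)** *If $Z$ holds a word $s^*$ that disagrees with $s$ at some position, then a threshold of $Z$ pierces the tour.* Let $r$ be their longest common prefix. If $s$ extends $r0$ and $s^*$ extends $r1$, then
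$$R_{Z^+}\le\max J(r0)<t(Z^+)\le2<U_{Z^+}.$$
In the other case, the same argument applies to $Z^-$ and the complemented words.

**Theorem 11.** *Single-threshold Exactness, single-threshold Exclusion and Universal Existence are EXPSPACE-complete, and they are PSPACE-complete in the bounded setting with $k\ge7$. Hardness holds with rewards in $\{-1,0,1,2,2\gamma\}$. For the first two problems it holds for turn-based games, and $k\geq5$ suffices in the bounded setting. The answers are the same for real and for rational thresholds.*

*Proof.* We begin with membership. Thresholds outside $[-M,M]$ pierce nothing, so it suffices to consider thresholds in $[-M,M+1]$. Each of these equals $\langle\beta\rangle$ for some $\beta\in\Delta^\omega$.

Build a Büchi automaton over $\Delta^k$ that guesses a forbidden play and runs the automaton of Theorem 3 on it, starting from $v_0$ with the initial claims. It accepts a tuple of digit sequences iff the thresholds they represent fail to exclude the forbidden plays. A solution thus exists iff this automaton is not universal. In that case it rejects an ultimately periodic word, which represents rational thresholds. The automaton and its alphabet have exponential size in general and polynomial size in the bounded setting. This gives both upper bounds.

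For hardness, consider the game built from $\mathcal C$. We show that some single system pierces every tour iff $\mathcal C$ rejects some complete word.

(←) Let $s^*$ be a rejected complete word. Choose thresholds so that both pairs hold $s^*$, and give every other agent the threshold 0. The Start tours are pierced. By (B), so is every tour whose word disagrees with $s^*$ at some position. No spelled word properly extends a complete word, so the remaining tours spell prefixes of $s^*$.

For such an Extend tour, the word $s$ is open, so $s^*$ extends $sb$ for some bit $b$. If $a=b$, then $t(Z'^+)\in J(sa)$. If $a\ne b$, then $t(Z'^-)\in J(\bar sa)$. Either way the tour is pierced.

Such a Check tour spells $s^*$ itself. As $\mathcal C$ rejects $s^*$, the tour uses a false guard, and the threshold of that literal pierces it.

(→) Suppose every tour is pierced. The Start tours force $X$ to hold the empty word. Assume that a pair $Z$ holds a finite open word $s$. By (A), the two Extend tours that spell $s$ to $Z$ must be pierced by $Z'$. Hence both of the following hold:
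$$t(Z'^+)\in J(s0)\ \text{ or }\ t(Z'^-)\in J(\bar s0),$$
$$t(Z'^+)\in J(s1)\ \text{ or }\ t(Z'^-)\in J(\bar s1).$$
If $t(Z'^+)\in J(s0)$, the second line gives $t(Z'^-)\in J(\bar s1)$, so $Z'$ holds $s0$. Otherwise the first line gives $t(Z'^-)\in J(\bar s0)$. The second then gives $t(Z'^+)\in J(s1)$, so $Z'$ holds $s1$.

The two pairs thus force each other to hold longer and longer words. If no complete word is reached, there is an infinite open word all of whose finite prefixes $X$ holds. The Extend tour that spells this word to $X$ makes no offers to other agents. By (A) it is not pierced, a contradiction.

So some pair $Z$ holds a complete word $s^*$. If $\mathcal C$ accepted $s^*$, there would be a Check tour that spells $s^*$ to $Z$ using only true guards. By (A), this tour would not be pierced. Therefore $\mathcal C$ rejects $s^*$.

Every tour has a nonempty interval, so $\mathrm{Opt}$ consists of the exit play alone. By Theorem 6, an exact single system exists iff some single system pierces all tours. The same condition describes Exclusion when all plays other than the exit play are forbidden. In the pennies version it describes the failure of Universal Existence, since the two new agents can be given the threshold 0.

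Theorem 10 now gives the lower bounds. Without variables, the game has five agents and its pennies version has seven. Further agents can be added with no choices. ∎

## 7 Conclusion

For deterministic games with an integer discount factor, we have determined when finitely many thresholds reproduce the pure equilibrium outcomes of optimizers. They do so exactly when the game has no obstruction, and then the canonical system is exact. Its existence can be decided in polynomial space, even though the smallest exact system may be doubly exponentially large. With one threshold per agent, the problem is complete for exponential space.

Several questions remain. Our strongest lower bounds use a growing number of agents, so the complexity for a fixed number of agents with binary rewards is not settled here. The finiteness of the set of claims depends on the discount factor being an integer. Finally, our intervals rely on punishments that need not be credible, and an analogous theory for subgame-perfect equilibria would have to let the punishments depend on the thresholds.
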